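\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{\bf A Counting Proof of the Dai--Jin Delay Bound for Signal-Free Intersections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dai and Jin obtained a stability criterion and a bound on the average delay for a
two-direction intersection with Poisson arrivals and first-come-first-serve sequencing.
In their model, the gap required between vehicles from different directions is at least
the gap required within one direction, and both gaps are shorter than every crossing time.
We reprove their theorem under the same assumptions by counting the total waiting time
in two ways. The proof needs no generator, Lyapunov function or result from queuing
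theory. It gives a smaller bound, which does not depend on the crossing times.
\end{abstract}

\section{Introduction}

At a signal-free intersection, a controller tells each connected and autonomous vehicle
(CAV) when to cross. Safety requires a gap, called the cooldown time, between successive
entries, and a change of direction typically lengthens this gap. The designer needs to
know how much demand the intersection can carry and how long vehicles will wait.

In this paper, we give a short proof of the answer found by Dai and Jin
\cite[Theorem~1]{dai2020} for two Poisson streams under the first-come-first-serve (FCFS)
rule. We charge each moment of waiting to the earlier vehicle whose cooldown is then
running. The expected charge to a vehicle is at most a fixed fraction of its own expected
wait, plus a constant. The expected total wait therefore satisfies a linear inequality,
and solving it gives the theorem.

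Two-class queues with change-over times go back at least to Gaver \cite{gaver1963} and
Mevert \cite{mevert1966}. For intersections, Liu and Kochenderfer \cite{liu2018} studied
the FCFS delay distribution and gave a necessary condition for its convergence. Dai and
Jin \cite{dai2020} construct a piecewise-deterministic Markov process, estimate the drift
of a quadratic Lyapunov function on three regions, and apply a theorem of Meyn and Tweedie
\cite{meyn1993}. Cheng, Tang, Yang and Jin \cite{cheng2023} later gave a sharp FCFS
criterion for a related model, in which crossing times add to the gaps. They use the same
drift theorem, with a class-dependent term in the Lyapunov function.

Our argument descends from the mean-value derivation of the Pollaczek--Khinchine formula
\cite{adan2015,oliver1964}. Counting waiting time both by customer and by time is the idea
behind Little's law \cite{little1961}, and the area computations below are of the kind
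used by Brumelle \cite{brumelle1971}. The formula itself does not apply here, because a
vehicle's direction affects both its own wait and the cooldown behind it. Its mean-value
derivation also presupposes a steady state with finite mean, whereas we have to prove
stability. We handle the first point by conditioning on the direction, and the second by
counting over finitely many vehicles.

The main contribution is the resulting proof, which has three steps and invokes none of
the results just cited. As by-products, we remove the crossing times from the criterion
and from the bound, and we obtain an estimate for every finite number of vehicles and
every initial state.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:stability} proves the theorem
and then two supplements. Section~\ref{sec:numerical} compares the two delay bounds
numerically, and Section~\ref{sec:conclusion} concludes.

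\section{Modeling and formulation}
\label{sec:model}

The model is that of \cite{dai2020}. Vehicles of classes (directions) 1 and 2 arrive as
independent Poisson processes of rates $\lambda_1$ and $\lambda_2$. Equivalently, the
arrival times $T_1<T_2<\cdots$ form a Poisson process of rate
$\lambda=\lambda_1+\lambda_2>0$, and the classes $Y_1,Y_2,\ldots$ are independent of these
times and of each other, with $\Pr(Y_k=j)=\lambda_j/\lambda$. The crossing times
$S_1,S_2,\ldots$ are independent of all this and of each other. They have a common mass
function $\{p_s\}$ on a finite set $\mathcal S$, with minimum $s_{\min}$, mean $\bar s$
and second moment $m_2=\sum_{s\in\mathcal S}p_ss^2$.

The cooldown time $C_k$ between vehicles $k$ and $k+1$ is the offset time $\theta_1$ if
$Y_{k+1}=Y_k$, and the switch-over time $\theta_2$ otherwise. As in \cite{dai2020}, we
assume throughout that
\begin{equation}
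0\le\theta_1\le\theta_2<s_{\min}.
\label{eq:assume}
\end{equation}
Under FCFS, the times $B_k$ at which the vehicles begin to cross obey Lindley's recursion
\cite{lindley1952}:
\begin{equation}
B_{k+1}=\max\{T_{k+1},\,B_k+C_k\},\qquad k\ge0.
\label{eq:recursion}
\end{equation}
An initial state $(x,y,s)\in\mathbb R_{\ge0}\times\{1,2\}\times\mathcal S$ gives the
residual system time, class and crossing time of a vehicle numbered $0$. Thus we set
$T_0=0$, $Y_0=y$, $S_0=s$ and $B_0=x-s$. Note that $B_0+C_0\le x$.

Dai and Jin write the same dynamics in terms of the residual system time of the latest
arrival,
\[
X(t)=(B_k+S_k-t)^+\qquad\text{for }T_k\le t<T_{k+1}.
\]
Indeed, since $C_k<S_k$, recursion \eqref{eq:recursion} gives
$X(T_{k+1})=S_{k+1}+\big(X(T_{k+1}-)-S_k+C_k\big)^+$, which is their update rule.

Vehicle $k\ge1$ spends time $B_k+S_k-T_k$ in the system and would spend $S_k$ if
unhindered. Its delay is therefore $W_k=B_k-T_k$. The average time delay is defined in
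words in \cite{dai2020}, as average system time less minimum system time. We write it as
\[
\bar D=\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\E W_k .
\]
The system is \emph{stable} if one finite constant bounds $\bar D$ for all initial states.

\section{Throughput and delay}
\label{sec:stability}

Define
\[
\rho=\lambda\theta_1+\max\{\lambda_1,\lambda_2\}(\theta_2-\theta_1).
\]
The second half of the following statement is the theorem of Dai and Jin.

\begin{Theorem}
\label{thm:main}
In the FCFS model of Section~\ref{sec:model}, suppose that $\rho<1$. Then, for every
initial state $(x,y,s)$ and every $n\ge1$,
\begin{equation}
\frac1n\sum_{k=1}^n\E W_k\le\frac{\rho\,\theta_2+\lambda x^2/n}{2(1-\rho)},
\qquad\text{and hence}\qquad
\bar D\le\frac{\rho\,\theta_2}{2(1-\rho)}.
\label{eq:new}
\end{equation}
In particular, whenever
\begin{equation}
\max\{\lambda_1,\lambda_2\}(\theta_2-\theta_1)
+(\lambda_1+\lambda_2)(\theta_1+\bar s-s_{\min})<1,
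\label{eq:criterion}
\end{equation}
the system is stable and
\begin{equation}
\bar D\le
\frac{\frac12(\lambda_1+\lambda_2)\sum_{s'\in\mathcal S}p_{s'}s'^2}
{1-(\lambda_1+\lambda_2)(\theta_1+\bar s-s_{\min})
-\max\{\lambda_1,\lambda_2\}(\theta_2-\theta_1)}.
\label{eq:old}
\end{equation}
\end{Theorem}

When $\theta_1=\theta_2$, recursion \eqref{eq:recursion} describes an M/D/1 queue, and the
bound on $\bar D$ in \eqref{eq:new} is exactly its classical mean waiting time.

The idea of the proof is that, $u$ time units after a vehicle arrives, an average of
$\lambda u$ vehicles have arrived behind it. The expected delay caused by its cooldown is
thus linear in its own wait.

\medskip
\noindent\emph{Proof.}
For $k\ge0$, let $N_k(u)$ be the number of arrivals in $(T_k,T_k+u]$.

\smallskip
\noindent\emph{Step 1: charge the waiting time to the cooldowns.}
From time $x$ on, a vehicle waits only during the cooldown of an earlier arrival. That is,
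for $i\ge1$,
\begin{equation}
[T_i,B_i)\subseteq[0,x)\cup\bigcup_{1\le k<i}[B_k,B_k+C_k).
\label{eq:cover}
\end{equation}
To see this, take $t\in[T_i,B_i)$ with $t\ge x$, and the least $k\ge0$ with $B_{k+1}>t$.
Then $k<i$, so $T_{k+1}\le t$, and \eqref{eq:recursion} forces $B_k+C_k=B_{k+1}>t$. This
excludes $k=0$, and $B_k\le t$ by minimality.

By \eqref{eq:cover}, it suffices to count all the vehicles that have arrived at each
moment of $[0,x)$, and those that have arrived behind vehicle $k$ at each moment $T_k+u$
of its cooldown. Hence
\begin{equation}
\sum_{i=1}^nW_i\le\int_0^xN_0(u)\,du+\sum_{k=1}^nQ_k,
\qquad\text{where}\quad Q_k=\int_{W_k}^{W_k+C_k}N_k(u)\,du.
\label{eq:count}
\end{equation}

\smallskip
\noindent\emph{Step 2: average one charge.}
Let $\mathcal F_k$ be generated by the arrival times and classes of vehicles $1,\ldots,k$.
It determines $W_k$, and together with $Y_{k+1}$ it determines $C_k$. The process $N_k$ is
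independent of $(\mathcal F_k,Y_{k+1})$ and has mean $\E N_k(u)=\lambda u$. Therefore
\[
\E[Q_k\mid\mathcal F_k,Y_{k+1}]=\int_{W_k}^{W_k+C_k}\lambda u\,du
\le\lambda C_k\Big(W_k+\frac{\theta_2}2\Big).
\]
Given $\mathcal F_k$, the next vehicle is of the other class with probability at most
$\max\{\lambda_1,\lambda_2\}/\lambda$. So $\lambda\E[C_k\mid\mathcal F_k]\le\rho$, and
\begin{equation}
\E[Q_k\mid\mathcal F_k]\le\rho\Big(W_k+\frac{\theta_2}2\Big).
\label{eq:charge}
\end{equation}

\smallskip
\noindent\emph{Step 3: solve for the total.}
The sum $H=\sum_{k=1}^n\E W_k$ is finite, because \eqref{eq:recursion} gives
$W_k\le x+k\theta_2$. By \eqref{eq:count} and \eqref{eq:charge},
\[
H\le\frac{\lambda x^2}2+\rho H+\frac{n\rho\,\theta_2}2,
\]
which is \eqref{eq:new}. Finally, the left side of \eqref{eq:criterion} is at least
$\rho$, and \eqref{eq:assume} gives $\rho\,\theta_2\le\lambda\theta_2^2\le\lambda m_2$.
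Thus \eqref{eq:criterion} implies $\rho<1$, stability and \eqref{eq:old}.
\hfill$\square$

\medskip
We add two supplements, neither of which is needed for the theorem. First, the drift
argument in \cite{dai2020} reaches \eqref{eq:old} as a bound on the time average of $X$.
Our count bounds that quantity as well, so the theorem also holds if the average delay is
read in this way.

\begin{Proposition}
\label{prop:time}
In the model of Section~\ref{sec:model}, if $\rho<1$, then for every initial state
\[
\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\E X(t)\,dt\le\frac{\lambda m_2}{2(1-\rho)}.
\]
Under \eqref{eq:criterion}, this is at most the right side of \eqref{eq:old}.
\end{Proposition}

\noindent\emph{Proof.}
Let $H_\tau=\E\sum_{k=1}^{N_0(\tau)}W_k$. This is finite, since $W_k\le x+k\theta_2$ and
$N_0(\tau)$ is Poisson. Inequality \eqref{eq:count} holds on each sample path, so we may
take $n=N_0(\tau)$. The event $\{k\le N_0(\tau)\}=\{T_k\le\tau\}$ lies in $\mathcal F_k$,
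so \eqref{eq:charge} gives
\begin{equation}
H_\tau\le\frac{\lambda x^2}2+\rho H_\tau+\frac{\lambda\tau\rho\,\theta_2}2 .
\label{eq:horizon}
\end{equation}
Let $R_k(t)$ be the length of $[B_k,B_k+S_k)\cap[t,\infty)$. If $i=N_0(t)$, then $X(t)$ is
the length of the possibly empty interval $[t,B_i+S_i)$. By \eqref{eq:cover} and
$C_k<S_k$,
\[
X(t)\le(x-t)^++\sum_{k=1}^{N_0(t)}R_k(t).
\]
Now $\int_{T_k}^\infty R_k(t)\,dt=S_kW_k+S_k^2/2$, and $S_k$ is independent of
$\mathcal F_k$. Hence
\[
\int_0^\tau\E X(t)\,dt\le\frac{x^2}2+\bar sH_\tau+\frac{\lambda\tau m_2}2 .
\]
Divide by $\tau$, and use \eqref{eq:horizon} and $\bar s\,\theta_2\le m_2$. The upper limit
is at most $\frac12\lambda m_2\big(\frac{\rho}{1-\rho}+1\big)$, as claimed.
\hfill$\square$

\medskip
Second, a small change in Step 2 replaces the worst-case load $\rho$ by the mean load
\[
\rho_*=\lambda\E C_1=\lambda\theta_1+\frac{2\lambda_1\lambda_2}{\lambda}(\theta_2-\theta_1)
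\le\rho .
\]
This threshold is known. It appears in the necessary condition of
\cite[Proposition~1]{liu2018}, and $\rho_*<1$ is the criterion of
\cite[Theorem~1(i)]{cheng2023} with the crossing times there set to zero.

\begin{Proposition}
In the model of Section~\ref{sec:model}, if $\rho_*<1$, then the system is stable and
\[
\bar D\le\frac{\rho_*(3\theta_2-2\theta_1)}{2(1-\rho_*)}.
\]
\end{Proposition}

\noindent\emph{Proof.}
For $k\ge1$, put $U_k=(B_{k-1}+\theta_2-T_k)^+$, so that
$W_k\le U_k\le W_k+\theta_2-\theta_1$. Since $U_k$ involves neither $Y_k$ nor $Y_{k+1}$,
it is independent of $C_k$. The first display of Step 2 then gives
\[
\E Q_k\le\rho_*\Big(\E U_k+\frac{\theta_2}2\Big)
\le\rho_*\Big(\E W_k+\frac{3\theta_2-2\theta_1}2\Big).
\]
Insert this in \eqref{eq:count} and solve for $H$ as in Step 3.
\hfill$\square$

\section{Numerical comparison}
\label{sec:numerical}

Table~\ref{tab:bounds} evaluates the two bounds of Theorem~\ref{thm:main} for the vehicle
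parameters of \cite{dai2020}. The entries come from the formulas, and they concern the
queuing model only. In the microscopic simulations of \cite{dai2020}, CAVs slow down in
dense traffic, an effect outside the model, and their delay can then exceed even
\eqref{eq:old}.

\begin{table}[htbp]
\centering
\caption{Bounds on $\bar D$ for $\lambda_1=\lambda_2=0.1$ vehicles per second.}
\label{tab:bounds}
\begin{tabular}{lcccccc}
\hline
 & $\theta_1$ & $\theta_2$ & Crossing time & $\rho$
 & Bound \eqref{eq:old} & Bound \eqref{eq:new}\\
\hline
Conventional & 2\,s & 4\,s & 6.96\,s & 0.6 & 12.11\,s & 3.00\,s\\
CAV          & 1\,s & 2\,s & 2.77\,s & 0.3 & 1.10\,s  & 0.43\,s\\
\hline
\end{tabular}
\end{table}

\section{Concluding remarks}
\label{sec:conclusion}

The theorem of Dai and Jin follows from one pathwise count, \eqref{eq:count}, and one
conditional expectation, \eqref{eq:charge}. The proof also explains the criterion: on
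average, a vehicle passes on to its followers at most a fraction $\rho$ of its own delay,
plus a constant, so delay cannot build up when $\rho<1$.

The proof of Theorem~\ref{thm:main} uses the Poisson law of the arrival times only through
the inequality $\E[N_k(u)\mid T_1,\ldots,T_k]\le\lambda u$ for $k\ge0$ and $u\ge0$. It
therefore applies to any arrival times with this property, provided the classes and
crossing times are drawn as before. We have not treated policies that reorder vehicles.
For these, a vehicle's wait depends on later arrivals, and Step 2 would need a replacement.

\end{document}
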